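# On Rewriting the Follower in Bilevel Linear Programs: The Trade-off between Formulation Size and Big-$M$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The big-$M$ constants needed to turn a bilevel linear program with a binary leader into a mixed-integer program depend on how the follower's problem is written. We ask how far they can be reduced by rewriting it. We answer this question, up to constant factors in the exponents, for shortest-path interdiction in acyclic networks with chance nodes, $n$ arcs and depth $H$. Suppose that the rewritten follower must remain monotone in the interdiction decisions. Then $O(n^{k+2})$ constraints allow constants of magnitude $n^{\lceil H/k\rceil}$, whereas on explicit networks, $n^k$ constraints force magnitude $n^{\Omega(H/k)-1}$. The lower bound is unconditional. In particular, either the size or the big-$M$ must be $2^{n^{\Omega(1)}}$, even for data in $\{0,\pm1\}$. Monotonicity is essential: without it, every follower has a quasi-polynomial reformulation whose big-$M$ is proportional to the range of its optimal value.

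## 1. Introduction

In *bilevel optimization*, a *leader* commits to a decision, and a *follower* replies by solving a problem whose data depend on that decision; see the survey [16]. We study the optimistic linear model with binary leader variables:

$$
[\textbf{BLP}]:\quad \min_{\mathbf x,\mathbf y^*}\Big\{\mathbf a^\top\mathbf x+\mathbf d^\top\mathbf y^*:\ \mathbf x\in X\subseteq\{0,1\}^n,\ \ \mathbf y^*\in\operatorname*{argmin}_{\mathbf y}\{\mathbf g^\top\mathbf y:\ \mathbf{Lx}+\mathbf{Fy}\le\mathbf f\}\Big\}.
$$

By duality, the follower's optimal value is

$$
\varphi(\mathbf x)=\max\big\{(\mathbf{Lx}-\mathbf f)^\top\boldsymbol\lambda:\ \boldsymbol\lambda\ge\mathbf 0,\ \mathbf g+\mathbf F^\top\boldsymbol\lambda=\mathbf 0\big\}.\tag{1}
$$

A mixed-integer linear program (MILP) is obtained by linearizing either complementarity [7] or strong duality [24]. The second approach replaces each product $x_i\lambda_j$ with $L_{ji}\ne0$ by a variable $u_{ij}$ satisfying

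$$
0\le u_{ij}\le\lambda_j,\qquad \lambda_j-M_j(1-x_i)\le u_{ij}\le M_jx_i .\tag{2}
$$

Both approaches impose bounds $\lambda_j\le M_j$. We call $\mathbf M$ *valid* if (1) has an optimal solution $\boldsymbol\lambda\le\mathbf M$ for every $\mathbf x\in\{0,1\}^n$.

Invalid bounds can produce wrong solutions [21]. Buchheim [2] computes valid bounds in polynomial time, but they are exponentially large. Checking smaller bounds is hard before the MILP is solved [17], and Ketkov and Prokopyev [15] show that it remains hard afterwards.

These results treat the follower's linear program (LP) as given, although its multipliers depend on its description. For example, the follower in [15, Theorem 2] maximizes $\kappa\sum_i y_i$ subject to $\kappa\mathbf y\le\mathbf x$ and $\mathbf y\le\mathbf 1-\mathbf x$, where $\kappa>1$. The reduction works because the bound $1$ is invalid. Once the second block of rows is multiplied by $\kappa$, the same bound is valid. This suggests avoiding verification by rewriting the follower until a small bound is known to work.

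We define a *reformulation* as any LP

$$
\tilde\varphi(\mathbf x)=\min\{\tilde{\mathbf g}^\top\mathbf w:\ \tilde{\mathbf L}\mathbf x+\tilde{\mathbf F}\mathbf w\le\tilde{\mathbf f}\}\tag{3}
$$

with real data such that $\tilde\varphi=\varphi$ on $\{0,1\}^n$. Its *size* is its number of rows. The *magnitude* of bounds $\mathbf M$ on its multipliers is

$$
\mu=\max_{i}\sum_{j:\,\tilde L_{ji}\neq0}|\tilde L_{ji}|\,M_j .
$$

This is the total big-$M$ attached to one leader variable. Through (2), an integrality violation $\delta$ in that variable can move the linearized dual objective by up to $\mu\delta$. The magnitude is unaffected by row scaling, and rows without leader variables need no bound.

A reformulation is *monotone* if $\tilde\varphi$ is nondecreasing on $[0,1]^n$. This holds whenever $\tilde{\mathbf L}\ge\mathbf 0$, that is, whenever the leader only takes resources away, as in interdiction. We consider two questions:

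- **Q1.** How small can valid bounds be in a monotone reformulation of a given size?
- **Q2.** Does the answer change if monotonicity is given up?

For shortest-path interdiction [13] with a route that cannot be interdicted, the largest path cost $\Gamma$ is already a valid bound. We study **Q1** for the same problem with chance nodes added, on acyclic networks with $n$ arcs and depth $H$. Our results are as follows:

- Size $O(n^{k+2})$ suffices for magnitude $\Gamma n^{\lceil H/k\rceil}$ (Theorem 1).
- Our main result is the converse. On explicit networks with $\Gamma=1$, size $n^k$ forces magnitude $n^{\Omega(H/k)-1}$, for all $k$ and all $H$ up to a fixed power of $n$ (Theorem 2).
- Unless the size or the magnitude is $2^{n^{\Omega(1)}}$, the big-$M$ model does not even approximate the follower's value (Corollary 1).
- The answer to **Q2** is yes. Every follower with value range $\Gamma$ has a quasi-polynomial reformulation with magnitude $8\Gamma$ (Theorem 3).

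The closest earlier work is in complexity theory. Monotone LPs were studied as a model of computation by de Oliveira Oliveira and Pudlák [20] and by Hrubeš [12]. Fleming et al. [5] obtained a separation that corresponds, in our terms, to excluding $\mu=1$. Göös et al. [9] proved that low-degree Sherali–Adams refutations of the sink-of-dag principle need exponentially large coefficients. We use the same principle and their idea of iterating a lower bound for approximating OR.

Sherali–Adams lower bounds transfer to arbitrary LPs by a theorem of Kothari et al. [18]. Its inverse-polynomial additive loss, however, hides any superpolynomial $\mu$. We avoid this loss through the relative estimate in Lemma 2(c), which separates the roles of size and magnitude. To our knowledge, no superpolynomial lower bound on big-$M$ constants over all compact monotone reformulations of a compact follower has been published.

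Section 2 relates bounds to valid inequalities. Sections 3 and 4 address **Q1** and **Q2**, respectively, and Section 5 concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$, $c^-=\max\{-c,0\}$ and $(a)_j=a(a-1)\cdots(a-j+1)$. For a distribution $P$ and a function $f$, the expectation of $f$ is denoted by $P(f)$.

## 2. Valid bounds and valid inequalities

We make the following assumption throughout:

- **A1.** The value $\varphi(\mathbf x)$ is finite for every $\mathbf x\in\{0,1\}^n$.

**Lemma 1.** *Consider a reformulation (3).*

*(i) Suppose that a dual feasible solution $\boldsymbol\lambda\le\mathbf M$ has objective value at least $\eta$ at $\mathbf x$. Then $\tilde\varphi(\boldsymbol\xi)\ge\eta-\mu\|\boldsymbol\xi-\mathbf x\|_1$ for all $\boldsymbol\xi$.*

*(ii) Suppose that $\mathbf w$ includes variables $\boldsymbol\xi\in[0,1]^n$, and that $\mathbf x$ occurs only in the rows $\boldsymbol\xi\ge\mathbf x$ and possibly $\boldsymbol\xi\le\mathbf x$. Suppose also that, for every binary $\mathbf x$, the other rows imply*

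$$
\tilde{\mathbf g}^\top\mathbf w\ge\varphi(\mathbf x)-M\sum_{i:\,x_i=1}(1-\xi_i)-M'\sum_{i:\,x_i=0}\xi_i ,
$$

*where $M,M'\ge0$, and $M'=0$ if the rows $\boldsymbol\xi\le\mathbf x$ are absent. Then there are valid bounds of magnitude $M+M'$.*

*Proof.* For (i), weak duality gives $\tilde\varphi(\boldsymbol\xi)\ge\eta+\boldsymbol\lambda^\top\tilde{\mathbf L}(\boldsymbol\xi-\mathbf x)$, and $\|\tilde{\mathbf L}^\top\boldsymbol\lambda\|_\infty\le\mu$.

For (ii), Farkas' lemma provides multipliers for the other rows. Put $M$ on the rows $\xi_i\ge x_i$ with $x_i=1$, put $M'$ on the rows $\xi_i\le x_i$ with $x_i=0$, and put zero on the remaining rows containing $\mathbf x$. The result is dual feasible with value at least $\varphi(\mathbf x)$, and hence optimal. $\square$

## 3. Monotone reformulations

A *network* is an acyclic digraph with a source, which has no incoming arcs, and a sink, which has no outgoing arcs. Every node other than the sink is a *decision node* or a *chance node*. The arcs leaving a chance node carry positive probabilities that sum to one.

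A *unit flow* is a nonnegative source–sink flow of value one that splits at each chance node according to these probabilities. Equivalently, it lists the arc probabilities of a randomized routing policy that always reaches the sink. In particular, its entries are at most one.

The source is a decision node and has a *bypass* arc to the sink, which cannot be interdicted. The other arcs form a set $E$ with $|E|=n\ge2$. For arc costs $\mathbf g\ge\mathbf 0$, the follower solves

$$
[\textbf{SPI}]:\quad\min\{\mathbf g^\top\mathbf y:\ \mathbf y\text{ is a unit flow},\ \ y_e\le1-x_e\ \ \forall e\in E\}.
$$

We assume that every path has cost at most $\Gamma$ and at most $H$ arcs, and we call $H$ the *depth*.

For binary $\mathbf x$, we define *viability* recursively. The sink is viable. An arc is viable if it is not interdicted and its head is viable. A decision node is viable if some outgoing arc is, and a chance node is viable if all outgoing arcs are. By backward induction, feasible flows use only viable arcs.

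### 3.1. Upper bound

The following construction uses the known LP representation of monotone formulas [11, 4].

**Theorem 1.** *For every integer $k\ge1$, problem* [**SPI**] *has a monotone reformulation of size $O(n^{k+2})$ with valid bounds of magnitude $\Gamma n^{\lceil H/k\rceil}$.*

*Proof.* Consider an AND/OR formula with input vector $\mathbf b$. Give each of its nodes a scalar variable $\beta\ge0$ and a vector variable $\boldsymbol\zeta\ge\mathbf 0$ indexed by the inputs. Impose the following constraints:

- At a leaf reading input $i$, we have $\beta\le\zeta_i$.
- At an AND node, every child has the same pair $(\beta,\boldsymbol\zeta)$ as the parent.
- At an OR node, the pairs of the children sum to that of the parent.

By induction, the pair $(0,\mathbf 0)$ is feasible for every subformula, and $(1,\mathbf b)$ is feasible for every subformula that is true at $\mathbf b$. If a subformula is false at $\mathbf b$, then all its feasible pairs satisfy

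$$
\beta\le\sum_{i:\,b_i=0}\zeta_i .\tag{4}
$$

Let the *height* of an arc be the largest number of arcs on a path that starts with it. Unroll the definition of the viability of $e\in E$ for $k$ steps. This gives a formula of size $O(n^k)$. Its inputs are the bits $1-x_f$ and the viability bits of arcs whose height is smaller than that of $e$ by at least $k$.

Introduce variables $\boldsymbol\xi\in[0,1]^E$ and the above system for each $e$, writing $\alpha_e$ for the scalar at its root. Bound the entries of the root vector from above by the corresponding quantities $1-\xi_f$ and $\alpha_f$. Replace the capacity rows of [**SPI**] by $y_e\le\alpha_e$ and $\xi_e\ge x_e$. The resulting LP is monotone and has size $O(n^{k+2})$.

Fix a binary $\mathbf x$, and put $\Delta=\sum_{f:\,x_f=1}(1-\xi_f)$. By (4) and induction on $i$, every nonviable arc of height at most $ik$ satisfies

$$
\alpha_e\le n^{i-1}\Delta .\tag{5}
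$$

Indeed, the induction step is $1+(n-1)n^{i-1}\le n^i$. This derivation does not use the rows $\boldsymbol\xi\ge\mathbf x$. With these rows, $\Delta=0$, so $\mathbf y$ is feasible for [**SPI**]. Conversely, every feasible $\mathbf y$ extends to a solution by taking $\boldsymbol\xi=\mathbf x$ and letting $\boldsymbol\alpha$ be the viability bits. Hence the LP is a reformulation.

Let $V_v\in[0,\Gamma]$ be the least expected cost of reaching the sink from a viable node $v$ along viable arcs, and let $V_v=0$ at nonviable nodes. Every unit flow satisfies

$$
\mathbf g^\top\mathbf y-\varphi(\mathbf x)=\sum_{e=(v,v')}y_e\,(g_e+V_{v'}-V_v).
$$

The terms leaving a viable chance node sum to zero, and those leaving a nonviable node are nonnegative. At a viable decision node, the bracket is nonnegative for viable arcs and at least $-\Gamma$ for the others. By (5), we obtain $\mathbf g^\top\mathbf y\ge\varphi(\mathbf x)-\Gamma n^{\lceil H/k\rceil}\Delta$, and Lemma 1(ii) applies. $\square$

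### 3.2. Lower bound

Fix a power of two $Q\ge32$ and an integer $1\le T\le Q$. Set

$$
W=Q^4,\qquad m=Q^{72},\qquad r=Q^4 .
$$

Let $U$ be a set of *cells* arranged in layers $0,\dots,T$. Layer $0$ consists of one cell, the *root*, and every other layer has $W$ cells. Thus $|U|\le2Q^5$.

The network $\mathcal N(Q,T)$ has a node $(u,i)$ for every $u\in U$ and $i\in[m]$. If $u$ is not in layer $T$, then $(u,i)$ is a chance node. It leads with probability $1/W$ to a decision node $(u,i,u')$ for each cell $u'$ of the next layer. The remaining arcs of $E$ are of three types:

- (A) from the source to each node $(\text{root},i)$;
- (B) from $(u,i,u')$ to each node $(u',i')$;
- (C) from $(u,i)$ to the sink, for $u$ in layer $T$.

The bypass costs one and all other arcs cost zero. The depth is $2T+2$, and $|E|\le Q^{154}$.

A *state* consists of a bit, *active* or *inactive*, and a *pointer* in $[W]$, which names a cell of the next layer. Let $\Sigma$ be the set of states, so that $|\Sigma|=2Q^4$. For $\mathbf z\in\Sigma^U$, let $K(\mathbf z)$ count the active cells that lie in layer $T$ or point to an inactive cell, plus one if the root is inactive. Then $K\le Q^6$.

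We use two families of leader decisions.

- For $\mathbf p\in[m]^U$, the decision $\mathbf x^{\mathbf p}$ interdicts the arcs of types (A)–(C) that involve a pair $(u,i)$ with $i\ne p_u$. All nodes $(u,p_u)$ remain viable, so $\varphi(\mathbf x^{\mathbf p})=0$.
- For $\mathbf Y\in\Sigma^{U\times[m]}$, the decision $\mathbf x^{\mathbf Y}$ interdicts an arc (A) if $Y_{\text{root},i}$ is inactive, and an arc (C) if $Y_{u,i}$ is active. It interdicts an arc (B) if $Y_{u,i}$ is active and points to $u'$, while $Y_{u',i'}$ is inactive. By backward induction, no node $(u,i)$ with an active state is viable, so $\varphi(\mathbf x^{\mathbf Y})=1$.

Writing $\mathbf Y_{\mathbf p}=(Y_{u,p_u})_{u\in U}$, we have

$$
\big|\{e:\ x^{\mathbf Y}_e=1,\ x^{\mathbf p}_e=0\}\big|=K(\mathbf Y_{\mathbf p}).\tag{6}
$$

A *conjunction* is the indicator function of an event that fixes the states of some cells. Although $K\ge1$ everywhere, the next lemma gives a signed measure under which $K$ is very small and short conjunctions remain nonnegative.

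**Lemma 2.** *For every $d\in[T]$, there is a linear functional $\Psi$ on real functions on $\Sigma^U$ such that:*

*(a) $1\le\Psi(1)\le2$.*

*(b) $\Psi(K)\le4Q^{4-T/(d+1)}$.*

*(c) Every conjunction $C$ on at most $d$ cells satisfies $\Psi(C)\ge0$. Moreover, $|\Psi(C\chi)|\le Q^{6j}\,\Psi(C)$ whenever $\chi$ depends on $j\ge1$ cells and $|\chi|\le1$.*

*Proof.* **Extrapolation weights.** We use a variant of Špalek's dual polynomial for OR [22]. Lagrange interpolation at the points $1$ and $Q^2i^2$, $i\in[T]$, gives numbers $c_1,\dots,c_W$, supported on these points, such that

$$
\sum_{a=1}^Wc_af(a)=f(0)\quad\text{for every polynomial }f\text{ of degree at most }T.\tag{7}
$$

Here $c_1>0$, and

$$
|c_{Q^2i^2}|=\frac1{Q^2i^2-1}\cdot\frac{2\,(T!)^2}{(T-i)!\,(T+i)!}\le\frac2{Q^2i^2-1}.
$$

Hence $\sum_ac_a^-\le4Q^{-2}$. Since $\sum_ac_a=1$, we also have $\sum_a|c_a|\le2$.

**Construction.** A *schedule* $\sigma$ is a finite, possibly empty, sequence of pairs $(a,i)$ with $a\in[W]$ and integer $i\ge1$. Its length $|\sigma|$ is the sum of $(d+1)i$ over its pairs. Its weight $\omega(\sigma)$ is the product over its pairs of

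$$
\omega(a,i)=\begin{cases}Q^{-2}|c_a|+2c_a^-,&i=1,\\ Q^{-2i}|c_a|,&i\ge2.\end{cases}
$$

We write $\sigma(a,i)$ for $\sigma$ with the pair $(a,i)$ appended. Since $\sum_{a,i}\omega(a,i)Q^i\le\frac2{Q-1}+\frac8Q\le\frac12$, we have

$$
\sum_\sigma\omega(\sigma)\,Q^{|\sigma|/(d+1)}\le2 .\tag{8}
$$

For $a\in\{0,\dots,W\}$, we define a distribution $P_{\sigma,a}$ on $\Sigma^U$. Continue the layers indefinitely, and cut layers $1,2,\dots$ into consecutive *segments*. Each pair $(a',i)$ of $\sigma$ gives a segment with $(d+1)i$ layers and *load* $a'$. These are followed by an infinite segment with load $a$. Then proceed as follows.

1. In every layer other than layer $0$, draw an independent uniform permutation of $[W]$. It gives each cell a *default pointer*.
2. In the first layer of each segment, independently draw a uniform *entry cell*. Activate a uniform subset of that layer that contains the entry cell and has size equal to the load. If the load is zero, activate nothing.
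3. In every other layer of a segment, activate the images of the active cells of the preceding layer under their default pointers.
4. Activate the root. The active cells of the layer just before a segment point to its entry cell. All other cells keep their default pointers.

Finally, discard the layers after layer $T$. Put

$$
\Phi_\sigma=\sum_{a=1}^Wc_aP_{\sigma,a},\qquad\Psi=\sum_\sigma\omega(\sigma)\,\Phi_\sigma .
$$

The series converges absolutely by (8).

**Parts (a) and (b).** We have $\Phi_\sigma(1)=1$, and the empty schedule has weight one. Thus (8) gives (a).

Under $P_{\sigma,a}$ with $a\ge1$, the function $K$ equals the number of active cells in layer $T$. If $|\sigma|<T$, this number is $a$, so $\Phi_\sigma(K)=0$ by (7). Otherwise, $|\Phi_\sigma(K)|\le2W$. By (8), the schedules with $|\sigma|\ge T$ have total weight at most $2Q^{-T/(d+1)}$, which gives (b).

**Part (c).** Let $\tau$ be the last layer in which $C$ requires an active cell, with $\tau=0$ if there is none. We also allow $j=0$ and $\chi=1$. We claim that:

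- (F1) If $|\sigma|>\tau$, then $P_{\sigma,a}(C)\le P_{\sigma,0}(C)$ and $\Phi_\sigma(C)=P_{\sigma,0}(C)$.
- (F2) If $|\sigma(a,i)|>\tau$, then $P_{\sigma,a}(C)\le P_{\sigma(a,i),0}(C)$.
- (F3) If $|\sigma|<\tau-d-j$, then $\Phi_\sigma(C\chi)=0$.

For (F1), note that $C$ requires all its cells in layers $|\sigma|,|\sigma|+1,\dots$ to be inactive, and inactive cells have default pointers. Condition on the permutations and on the choices in the finite segments. Then $C$ is either impossible, or says that the first active set of the infinite segment avoids $l\le d$ given cells. This set is a uniform $a$-subset, so the probability is $(W-a)_l/(W)_l$. It is largest at $a=0$ and has degree at most $T$ in $a$. Now apply (7).

For (F2), couple the two distributions by using the same permutations and the same choices in corresponding segments. The two assignments agree in all layers before layer $|\sigma(a,i)|$, hence in layers $0,\dots,\tau$. Every later cell that is inactive in the first assignment has the same state in the second. Thus $C$ holds in the second whenever it holds in the first.

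For (F3), write $C\chi$ as a linear combination of conjunctions $C'$ that extend $C$ and fix at most $d+j$ cells. One of these cells is in layer $\tau$, and at least $d+j$ layers lie strictly between $|\sigma|$ and $\tau$. Hence one such layer $t$ contains no cell of $C'$. The permutation of layer $t$ makes the active set of layer $t+1$ a uniform $a$-subset, independent of the layers before $t$. Therefore $P_{\sigma,a}(C')$ is the product of the probabilities of the parts of $C'$ before and after layer $t$.

For the earlier part, condition on the permutations, the finite segments and the last entry cell. For the later part, condition on the permutations of the layers after $t$. The conditional probabilities are either zero or, respectively, of the forms

$$
\frac{(a-1)_l\,(W-a)_{l'}}{(W-1)_{l+l'}}\qquad\text{and}\qquad\frac{(a)_l\,(W-a)_{l'}}{(W)_{l+l'}} .
$$

In each case, $l+l'$ is at most the number of cells in that part. In the second case, $l\ge1$ because of the active cell in layer $\tau$. So $P_{\sigma,a}(C')$ agrees on $[W]$ with a polynomial in $a$ that has degree at most $d+j<T$ and vanishes at zero. By (7), this proves (F3).

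Now put $Z=\sum_{|\sigma|>\tau}\omega(\sigma)P_{\sigma,0}(C)$. We use (F1), (F3) with $j=0$, and (F2) with $i=1$. Since $c_a^-\le\omega(a,1)/2$, we obtain

$$
\Psi(C)\ge Z-\sum_{\tau-d\le|\sigma|\le\tau}\ \sum_a\omega(\sigma)\,c_a^-\,P_{\sigma(a,1),0}(C)\ge\frac Z2\ge0 .
$$

For $j\ge1$, we use (F2) with $i=j+1$, which is allowed because $(d+1)(j+1)>d+j$. This gives

$$
|\Psi(C\chi)|\le2Z+\sum_{\tau-d-j\le|\sigma|\le\tau}\ \sum_a\omega(\sigma)\,|c_a|\,P_{\sigma(a,j+1),0}(C)\le(2+Q^{2j+2})\,Z .
$$

In both displays, distinct pairs $(\sigma,a)$ give distinct extended schedules. Since $2(2+Q^{2j+2})\le Q^{6j}$, part (c) follows. $\square$

For a function $b:\Sigma^{U\times[m]}\to[0,1]$, define

$$
b^{\mathbf p}(\mathbf z)=\mathbb E\,[\,b(\mathbf Y)\mid\mathbf Y_{\mathbf p}=\mathbf z\,],
$$

where $\mathbf Y$ is uniform. The next lemma combines random restrictions, as in [3], with the dense subsets of [10, 18]. We also use hypercontractivity [19, Theorem 9.21]: a multilinear polynomial $G$ of degree at most $j$ in independent uniform signs satisfies $\|G\|_q\le(q-1)^{j/2}\|G\|_2$ for all $q\ge2$.

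**Lemma 3.** *Let $\Psi$ be as in Lemma 2. For every such $b$, the fraction of $\mathbf p\in[m]^U$ with $\Psi(b^{\mathbf p})<-2^{-r}$ is less than $m^{-d/2}$.*

*Proof.* Suppose that the set $A$ of these $\mathbf p$ has density at least $m^{-d/2}$. Choose an inclusion-maximal $I\subseteq U$ for which some $\boldsymbol\alpha\in[m]^I$ satisfies $\Pr_{\mathbf p\in A}[\mathbf p_I=\boldsymbol\alpha]\ge m^{-|I|/2}$. The empty set qualifies, so $I$ exists.

Let $A'=\{\mathbf p\in A:\mathbf p_I=\boldsymbol\alpha\}$. Its density is at least $m^{-(d+|I|)/2}$ and at most $m^{-|I|}$, so $|I|\le d$. By maximality,

$$
\Pr_{\mathbf p\in A'}[\mathbf p_J=\boldsymbol\alpha']\le m^{-|J|/2}\quad\text{for all }J\subseteq U\setminus I\text{ and }\boldsymbol\alpha'\in[m]^J.\tag{9}
$$

Let $F$ be the average of $b^{\mathbf p}$ over $A'$. Then $\Psi(F)<-2^{-r}$.

Fix $\boldsymbol\zeta\in\Sigma^I$, and let $C_{\boldsymbol\zeta}$ be the conjunction $\mathbf z_I=\boldsymbol\zeta$. Write $\mathbb E_{\boldsymbol\zeta}$ for expectation given $Y_{u,\alpha_u}=\zeta_u$ for all $u\in I$, and put $\beta=\mathbb E_{\boldsymbol\zeta}\,b$. Since $|\Sigma|$ is a power of two, we may regard $\Sigma$ as a vector space over $\mathbb F_2$. Fourier expansion over the characters $\chi$ of $\Sigma^{U\setminus I}$ gives

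$$
C_{\boldsymbol\zeta}F=C_{\boldsymbol\zeta}\sum_\chi\mathbb E_{\boldsymbol\zeta}[\,b\,G_\chi]\,\chi,\qquad G_\chi(\mathbf Y)=\mathbb E_{\mathbf p\in A'}\,\chi(\mathbf Y_{\mathbf p}).
$$

The trivial character has coefficient $\beta$.

Suppose that $\chi=\prod_u\chi_u$ is nontrivial on a set $J$ of $j\ge1$ cells. Then $G_\chi$ is multilinear of degree $j$ in the independent uniform signs $\chi_u(Y_{u,i})$, where $u\in J$ and $i\in[m]$. Its coefficients are the probabilities in (9), so $\|G_\chi\|_2^2\le m^{-j/2}$. Hölder's inequality and hypercontractivity with $q=r+1$ yield

$$
|\mathbb E_{\boldsymbol\zeta}[\,b\,G_\chi]|\le\beta^{r/(r+1)}\,r^{j/2}m^{-j/4}\le(2\beta+2^{-r})\,Q^{-16j}.
$$

The last step follows by considering $\beta\ge2^{-r-1}$ and $\beta<2^{-r-1}$ separately.

There are at most $(|U||\Sigma|)^j\le(4Q^9)^j$ characters that are nontrivial on exactly $j$ cells. Therefore Lemma 2(c) gives

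$$
\Psi(C_{\boldsymbol\zeta}F)\ge\Psi(C_{\boldsymbol\zeta})\Big(\beta-(2\beta+2^{-r})\sum_{j\ge1}(4/Q)^j\Big)\ge-2^{-r-1}\,\Psi(C_{\boldsymbol\zeta}).
$$

Summing over $\boldsymbol\zeta$ and using $\Psi(1)\le2$, we obtain $\Psi(F)\ge-2^{-r}$, a contradiction. $\square$

We now apply the factorization argument of Yannakakis [23].

**Lemma 4.** *Let $d\in[T]$ and $\eta>0$. Consider a monotone reformulation of* [**SPI**] *on $\mathcal N(Q,T)$ whose size $R$ satisfies $R+2|E|+1\le Q^{36d}$. Suppose that every decision $\mathbf x^{\mathbf Y}$ admits a dual feasible solution $\boldsymbol\lambda\le\mathbf M$ of value at least $\eta$. Then $\mu\ge\eta\,Q^{T/(d+1)-5}$.*

*Proof.* For $\boldsymbol\xi\in[0,1]^E$, monotonicity and Lemma 1(i) give

$$
\tilde\varphi(\boldsymbol\xi)\ge\tilde\varphi\big(\min\{\boldsymbol\xi,\mathbf x^{\mathbf Y}\}\big)\ge\eta-\mu\sum_{e:\,x_e^{\mathbf Y}=1}(1-\xi_e),
$$

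where the minimum is componentwise. Hence the affine function $\tilde{\mathbf g}^\top\mathbf w+\mu\sum_{e:\,x^{\mathbf Y}_e=1}(1-\xi_e)-\eta$ is nonnegative on the nonempty polyhedron

$$
\{(\boldsymbol\xi,\mathbf w):\ \tilde{\mathbf L}\boldsymbol\xi+\tilde{\mathbf F}\mathbf w\le\tilde{\mathbf f},\ \ \mathbf 0\le\boldsymbol\xi\le\mathbf 1\}.
$$

By Farkas' lemma, it is a nonnegative combination of the $R+2|E|$ slacks and the constant one, with coefficients depending only on $\mathbf Y$.

For each $\mathbf p$, evaluate this identity at $\boldsymbol\xi=\mathbf x^{\mathbf p}$ and a fixed optimal $\mathbf w$, whose cost is zero. By (6),

$$
\mu K(\mathbf Y_{\mathbf p})-\eta=\sum_{i=1}^Ss_i(\mathbf p)\,b_i(\mathbf Y)\quad\text{for all }\mathbf p,\mathbf Y,\tag{10}
$$

where $s_i,b_i\ge0$ and $S\le Q^{36d}=m^{d/2}$. Drop the terms with $b_i\equiv0$, and rescale the others so that $\max b_i=1$. Then (10) implies $s_i\le\mu Q^6$.

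By Lemma 3 and a union bound, some $\mathbf p$ satisfies $\Psi(b_i^{\mathbf p})\ge-2^{-r}$ for all $i$. For this $\mathbf p$, taking conditional expectations in (10) gives $\mu K-\eta=\sum_is_i(\mathbf p)\,b_i^{\mathbf p}$ on $\Sigma^U$. Applying $\Psi$, we obtain

$$
\eta\le\eta\,\Psi(1)\le\mu\big(\Psi(K)+SQ^62^{-r}\big).
$$

Since $d\le T\le Q$, we have $SQ^62^{-r}\le Q^{36Q+6}\,2^{-Q^4}\le Q^{-T}$. By Lemma 2(b), it follows that $\eta\le5\mu\,Q^{4-T/(d+1)}$, which implies the claim. $\square$

**Theorem 2.** *There is a constant $\gamma>0$ with the following property. For all sufficiently large $n$ and all integers $4\le H\le n^\gamma$, there is an instance of* [**SPI**] *with $|E|\le n$, depth at most $H$ and $\Gamma=1$ such that, for every integer $k\ge1$, valid bounds of any monotone reformulation of size at most $n^k$ satisfy*

$$
\mu\ge n^{\gamma H/k-1}.
$$

*Proof.* Take $\gamma=1/2600$ and $n\ge32^{154}$. Let $Q$ be the largest power of two with $Q^{154}\le n$, so that $n\le Q^{185}$. Put $T=\lfloor H/2\rfloor-1\in[Q]$, and consider $\mathcal N(Q,T)$. Given $k$, set $d=6k$.

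If $d>T$, then $H\le13k$ and the claimed bound is below one. Since $\varphi$ takes the values zero and one at two adjacent binary points, Lemma 1(i) gives $\mu\ge1$.

If $d\le T$, then Lemma 4 applies with $\eta=1$, because $n^k+2n+1\le Q^{216k}$. It gives

$$
\mu\ge Q^{T/(7k)-5}\ge Q^{H/(14k)-6}\ge n^{\gamma H/k-1}.\qquad\square
$$

The obstruction persists for small data and for approximate big-$M$ models.

**Corollary 1.** *For infinitely many $n$, there is an instance of* [**SPI**] *with $|E|=n$ and all LP data in $\{0,\pm1\}$ for which the following holds, with $B=2^{n^{1/308}}$. Consider any monotone reformulation of size at most $B$ and any bounds of magnitude at most $B$. Then there is a binary $\mathbf x$ with $\varphi(\mathbf x)=1$ at which every dual feasible solution $\boldsymbol\lambda\le\mathbf M$ has value below $1/B$.*

*Proof.* In $\mathcal N(Q,Q)$, replace each chance node by a binary tree of fair chance nodes. The splitting constraints then read $y_e=y_{e'}$, and still $n\le Q^{154}$. The decisions $\mathbf x^{\mathbf p}$ and $\mathbf x^{\mathbf Y}$ interdict no arc leaving a chance node, so the proof of Lemma 4 is unchanged.

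Suppose that the conclusion fails. Since $B\le2^{\sqrt Q}$, Lemma 4 applies for large $Q$ with $d=\lfloor\sqrt Q\rfloor$ and $\eta=1/B$. It gives $4^{\sqrt Q}\ge B^2\ge Q^{\sqrt Q-6}$, which is false for large $Q$. $\square$

## 4. General reformulations

We now show that the monotonicity hypothesis cannot be removed. The tool is a standard interactive proof for circuit evaluation, in the style of Fortnow and Lund [6] and Goldwasser et al. [8]. Kalai et al. [14] previously turned related proof systems into LPs in order to study space complexity.

**Lemma 5.** *Let $b:\{0,1\}^n\to\{0,1\}$ be computed by a NAND circuit with $s>n$ nodes. There is a linear system of size $s^{O(\log s)}$ in $\boldsymbol\xi\in[0,1]^n$, $\beta\ge0$ and auxiliary variables such that, for every binary $\mathbf x$:*

*(i) $(\boldsymbol\xi,\beta)=(\mathbf x,b(\mathbf x))$ extends to a solution;*

*(ii) every solution satisfies $\beta\ge b(\mathbf x)-2\|\boldsymbol\xi-\mathbf x\|_1$.*

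*Proof.* Let $z_1,\dots,z_s$ be the node values on input $\mathbf x$ in topological order, with $z_i=x_i$ for $i\le n$ and $z_s=b(\mathbf x)$. Put $l=\lceil\log_2s\rceil$. Choose a prime $q\in[2sl,4sl]$ and distinct addresses $\mathbf a_1,\dots,\mathbf a_s\in\{0,1\}^l$.

Let $\delta_j$ be the multilinear polynomial over $\mathbb F_q$ that is the indicator of $\mathbf a_j$ on $\{0,1\}^l$, and let $P_t=\sum_{j\le t}z_j\delta_j$. A *claim* $(\mathbf r,v)\in\mathbb F_q^l\times\mathbb F_q$ about $P_t$ is *true* if $P_t(\mathbf r)=v$.

A player either takes a bypass or starts with the claim $(\mathbf a_s,0)$ about $P_s$. From a claim $(\mathbf r,v)$ about $P_t$, the player proceeds as follows.

- Suppose that $t>n$ and gate $t$ has inputs $i,j$. The player names bits $\alpha,\alpha'$, producing the claims $(\mathbf a_i,\alpha)$, $(\mathbf a_j,\alpha')$ and $(\mathbf r,\,v-(1-\alpha\alpha')\delta_t(\mathbf r))$ about $P_{t-1}$.

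  For $c=1,\dots,l$ in turn, the player names, for each of the three current claims $(\mathbf r',v')$, an affine function $f$ with $f(r'_c)=v'$. One common uniform $\rho\in\mathbb F_q$ is then drawn, and each pair $(r'_c,v')$ is replaced by $(\rho,f(\rho))$.

  After these rounds, the three points coincide. The player continues with the common claim if the three values also coincide, and is stuck otherwise.
- If $1\le t\le n$, the player *asserts* $x_t=\alpha$ for a bit $\alpha$, and continues with the claim $(\mathbf r,\,v-\alpha\delta_t(\mathbf r))$ about $P_{t-1}$.
- If $t=0$, the player reaches the sink if $v=0$, and is stuck otherwise.

These rules define a network that does not depend on $\mathbf x$. It has size $s^{O(\log s)}$, since a node stores two counters and $O(l)$ field elements. Our system describes its unit flows, with $\beta$ the flow on the bypass. In addition, the total flow asserting $x_t=1$ is at most $\xi_t$, and the total flow asserting $x_t=0$ is at most $1-\xi_t$.

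For (i), take the bypass if $b(\mathbf x)=1$. Otherwise, name the true bits and the true restrictions of $P_{t-1}$ to the axis-parallel lines.

For (ii), we may assume $b(\mathbf x)=1$, so that the initial claim is false. A false claim at a gate produces at least one false claim among the three. For that claim, $f$ differs from the true restriction, so a draw makes it true with probability at most $1/q$. There are at most $sl\le q/2$ draws.

Thus, with probability at least $(1-\beta)/2$, the player arrives at a false claim about $P_n$. A unit flow is never stuck, so the player must then make an assertion that disagrees with $\mathbf x$. The total flow on such assertions is at most $\|\boldsymbol\xi-\mathbf x\|_1$, which proves (ii). $\square$

**Theorem 3.** *Suppose that $\varphi_0\le\varphi\le\varphi_0+\Gamma$ on $\{0,1\}^n$, where $\Gamma>0$. Let $\ell$ be the encoding length of the follower's rational data together with $\varphi_0$ and $\Gamma$. Then there is a reformulation of size $\ell^{O(\log\ell)}$ with valid bounds of magnitude $8\Gamma$.*

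*Proof.* The number $\psi=(\varphi(\mathbf x)-\varphi_0)/\Gamma\in[0,1]$ is computable from $\mathbf x$ in polynomial time. For some $N$ polynomial in $\ell$, we can write $\psi=A/D$ with integers $A,D$ such that $2^{N-1}<D\le2^N$. Put $p=A/2^N$ and $p'=1-D/2^N$. Then

$$
\psi=p+p'\psi,\qquad p+p'\le1,\qquad 0\le p'<\tfrac12 .
$$

Write $p=\sum_{j=0}^N2^{-j}p_j$ and $p'=\sum_{j=0}^N2^{-j}p'_j$ in binary. Each digit is a function of $\mathbf x$ with a circuit of polynomial size. Apply Lemma 5 to all digits with a common $\boldsymbol\xi$, obtaining variables $\beta_j$ and $\beta'_j$.

Replace $\mathbf x$ by $\boldsymbol\xi$ in the follower's original rows. Add $\mathbf x\le\boldsymbol\xi\le\mathbf x$, together with

$$
v_j\ge0,\qquad v_j\ge\beta'_j+t-1,\qquad t\ge\sum_j2^{-j}(\beta_j+v_j),\qquad\mathbf g^\top\mathbf y\ge\varphi_0+\Gamma t .
$$

For binary $\mathbf x$, every originally feasible $\mathbf y$ extends to a solution: use the true digits, $t=\psi$ and $v_j=p'_j\psi$. Hence we have a reformulation.

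Now omit the rows containing $\mathbf x$, and put $\Delta=\|\boldsymbol\xi-\mathbf x\|_1$. Keeping only the terms whose digit equals one, Lemma 5(ii) gives

$$
t\ge p(1-2\Delta)+p'(t-2\Delta).
$$

Therefore $t\ge\psi-4\Delta$, and so $\mathbf g^\top\mathbf y\ge\varphi(\mathbf x)-4\Gamma\Delta$. Lemma 1(ii) with $M=M'=4\Gamma$ completes the proof. $\square$

**Remark 1.** The reformulations in Theorems 1 and 3 keep the variables $\mathbf y$, the objective, and the set of feasible $\mathbf y$ at every binary $\mathbf x$. They can therefore be used with any leader objective and any coupling constraints. The lower bounds assume only that the optimal values agree. $\square$

## 5. Conclusion

We have studied whether the need to verify big-$M$ constants can be avoided by rewriting the follower. For shortest-path interdiction with chance nodes, monotone reformulations obey a trade-off: in the worst case, size $n^{\Theta(k)}$ corresponds to magnitude $n^{\Theta(H/k)}$, up to polynomial factors. Thus no choice of scaling, auxiliary continuous variables or valid inequalities gives a compact interdiction model with moderate valid bounds for all such networks. Giving up monotonicity reduces the magnitude to $O(\Gamma)$ at quasi-polynomial size.

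The constants in the exponents of Theorems 1 and 2 are far apart, and we do not claim that the size in Theorem 3 is optimal. Our lower bounds do not cover reformulations that give the leader additional binary variables.
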